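# How Hard Can Entropy Control Push? A (log T)/T Limit for Token Reweighting on Monotone Verifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

EntroPIC (Yang et al., 2025) regulates entropy by multiplying the loss of high-probability tokens by $1\pm\alpha$, with $\alpha$ chosen by feedback. We determine how large $\alpha$ can be before training loses accuracy. We study sampled on-policy group updates with small step sizes, for responses of $T$ binary tokens, one logit per position, and a monotone verifier. At the default probability threshold $0.95$ and for large $T$, every controller with $|\alpha|\le 3.21(\log T)/T$ drives accuracy to one almost surely. In contrast, there is a verifier on which every controller with $-1\le\alpha\le-3.34(\log T)/T$ pulls a nearly perfect policy into a trap, with high probability. At a fixed amplitude, the accuracy in the trap can be exponentially small in $T$. The two constants agree asymptotically as the threshold tends to one. The order $(\log T)/T$ is the same for every smooth or threshold mask that can push a logit against the reward gradient. Finally, for every target entropy there is an instance that starts at the target, on which every controller with $|\alpha|\le1$ eventually either misses the target or has exponentially small accuracy.

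## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) tends to reduce the entropy of a language model, and several recent methods counter this by reweighting tokens. EntroPIC (Yang et al., 2025) reweights only tokens of probability above $\tau=0.95$. It sets the strength $\alpha$ by proportional-integral (PI) control, with the aim of holding entropy at a target while accuracy continues to improve.

The analysis of Yang et al. treats a single state to first order, and its conclusions concern entropy alone. The natural strengthening is a guarantee that accuracy survives the control. This looks plausible, because for $|\alpha|<1$ every token weight is positive. Correct responses are still reinforced and incorrect ones are still penalized.

We show how far such a guarantee can go in a simple model of long responses. The key observation is that the reward pushes each token in proportion to its *influence* on the verifier, whereas the controller pushes each masked token in proportion to the *variance* of the reward. The ratio of these two quantities is the subject of the Kahn–Kalai–Linial (KKL) theorem. It leads to a critical amplitude of order $(\log T)/T$.

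For on-policy training with one logit per binary position, monotone verifiers and small step sizes, we prove three things.

1. **The critical amplitude.** We locate its leading constant to within 4% at $\tau=0.95$. Below it, every adaptive controller reaches accuracy one. Above it, accuracy can fall from near one to a lower level and stay there.
2. **Other masks do no better.** A smooth or threshold mask either has the same critical order or never gives any logit a negative drift.
3. **Feedback does not avoid the loss.** PI control clipped to $[-1,1]$ enters the trap whenever its target exceeds the binary entropy of $\tau$. For any target, there is an instance on which tracking it forever with $|\alpha|\le1$ forces exponentially small accuracy.

The effect appears at practical lengths. For $T=32{,}768$, a 1% reweighting can take accuracy from above 99% to below 1% (Section 5).

## 2 Related Work

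**Entropy Control in RLVR.** Cui et al. (2025) express the one-step entropy change as a covariance. Zhu et al. (2025) separate the effects of positive and negative samples. EntroPIC, Entrocraft (Li et al., 2026) and STARE (Luo et al., 2026) build feedback loops on such one-step calculations. STARE is the closest to our question. Under assumptions on the batch, it shows that a weight change of $O(1/T)$ reverses the first-order entropy drift, and argues that larger weights mainly change the size of that drift. We study the long-run accuracy instead. In our model it is at risk only a logarithmic factor above that scale.

**Convergence with Binary Rewards.** Policies made of independent Bernoulli units go back to Williams and Peng (1991). Mousavi-Hosseini and Erdogdu (2026) analyze policy gradient for linear autoregressive policies with one correct response. He et al. (2026) show that sampling can permanently lose prompts whose features interfere. Like them, we compute the mean of a group update by conditioning on its number of successes. Our failure has a different cause: it uses one prompt and is already present in the mean update.

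**Influences of Boolean Functions.** Kahn, Kalai and Linial (1988) proved that some variable has influence at least of order $(\log T)/T$ times the variance. The tribes function of Ben-Or and Linial (1985) attains this order. Our Lemma A.2 is the inequality of Falik and Samorodnitsky (2007) and Rossignol (2006), modified to cap its coefficients. Our hard verifier is an overlapping version of the dual of tribes. These earlier results concern a fixed product measure or a one-parameter family. Our contribution is the threshold for a stochastic process in which the $T$ probabilities move separately under an adaptive controller.

## 3 Preliminary

**Policy and Verifier.** A response is $y\in\{0,1\}^T$, and $y_i=0$ is called an error. Position $i$ has a logit $z_i$ shared by all prefixes. Tokens are therefore independent, with $\pi_i(1)=p_i=1/(1+e^{-z_i})$ and $\pi_i(0)=q_i=1-p_i$. The verifier $r:\{0,1\}^T\to\{0,1\}$ is nonconstant and *monotone*: repairing an error never lowers the reward.

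The accuracy is $J=\mathbb E\,r(y)$ and the reward variance is $v=J(1-J)$. The mean token entropy is $\mathcal H=\frac1T\sum_ih(p_i)$, where $h$ is the binary entropy. Logarithms are natural. The influence of position $i$ and two rescalings of it are
$$I_i=\mathbb E[r\mid y_i=1]-\mathbb E[r\mid y_i=0]=\frac{\partial J}{\partial p_i},\qquad L_i=\frac{I_i}{v},\qquad x_i=p_iq_iL_i .$$
Thus $x_i=\partial\ell/\partial z_i$, where $\ell=\log\frac J{1-J}$.

**Reweighted Group Updates.** Each step samples $G\ge2$ responses. If $k$ are correct, each correct one gets advantage $a(k)/k$ and each incorrect one gets $-a(k)/(G-k)$. We assume $a(0)=a(G)=0$ and $0<a(k)\le1$ otherwise. This includes GRPO (Shao et al., 2024), with or without division by the standard deviation.

A *mask* is a pair of measurable functions $m_\pm:(0,1)\to[-1,1]$. The update is
$$z_i\leftarrow z_i+\eta_t\sum_{n=1}^G\Big(A^n+\alpha_t\,|A^n|\,m_{\operatorname{sign}A^n}\big(\pi_i(y_i^n)\big)\Big)(y_i^n-p_i).\tag{1}$$
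The *EntroPIC mask* is $m_\pm(\pi)=\mathbb I(\pi>\tau)$, with $\tau\in(\frac12,1)$. For this mask, (1) is a gradient step on the on-policy loss in Section 4.3 of Yang et al. We write $\bar\tau=1-\tau$ and $\zeta=\log(\tau/\bar\tau)$.

Step sizes $\eta_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\eta_t=\infty$. If step $t$ has $k_t$ successes, put $\gamma_t=\eta_ta(k_t)$. The training clock $S_t=\sum_{s<t}\gamma_s$ tends to infinity almost surely (Lemma A.1).

**Controllers and Safe Amplitudes.** A *controller* chooses $\alpha_t\in[-1,1]$ from the whole history before group $t$ is sampled. It may know the verifier. An example is PI control with target $H$, clipped to the range in which token weights are nonnegative:
$$\alpha_t=\operatorname{clip}_{[-1,1]}\Big(K_p(\mathcal H_t-H)+K_i\sum_{s<t}(\mathcal H_s-H)\Big).\tag{2}$$

We call $B\in[0,1]$ *safe* if $J_t\to1$ almost surely for every monotone verifier, every initial policy, every controller with $|\alpha_t|\le B$, and every schedule with $\eta_t\to0$. The *critical amplitude* $B^*(T)$ of a mask is the supremum of its safe values.

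## 4 The Critical Amplitude of Entropy Control

### 4.1 The Effect of a Mask on the Expected Update

The part of a mask that matters is its asymmetry
$$\sigma(p)=m_+(p)+m_-(p)-m_+(1-p)-m_-(1-p).$$

**Lemma 4.1.** *Given the history and the rewards of group $t$, the mean increment of $z_i$ is $\gamma_tF_i$, where*
$$F_i=g_ix_i+\alpha_tp_iq_i\sigma(p_i)=p_iq_i\big(g_iL_i+\alpha_t\sigma(p_i)\big).$$
*Here $g_i=1+\alpha_t[(1-J)\bar m_+(p_i)-J\bar m_-(p_i)]$ and $\bar m_\pm(p)=(1-p)m_\pm(p)+p\,m_\pm(1-p)$. Moreover, $|g_i-1|\le|\alpha_t|$ and $0\le x_i\le1$.*

Appendix A.1 contains the proof. For the EntroPIC mask, $\sigma(p)=2$ when $p>\tau$. A small negative $\alpha$ therefore pushes down every confident correct token whose influence is below about $2|\alpha|v$. This can apply to all tokens at once, even though together they determine the reward.

### 4.2 Small Amplitudes Preserve Accuracy

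Define
$$\chi(p)=\frac{\log(p/(1-p))}{2p-1},\quad \chi(\tfrac12)=2,\qquad C_m=\sup_p\,p(1-p)\chi(p)|\sigma(p)| .$$
In terms of the logit, $p(1-p)\chi(p)=z/(2\sinh z)$, which decreases in $|z|$. Hence $C_m\le2$, and the EntroPIC mask has $C_m=2\tau\bar\tau\zeta/(2\tau-1)$.

**Theorem 4.2.** *Fix a mask, a length $T$ and $0<B\le\frac12$. There is $\bar\eta>0$ such that the following holds whenever $\lim_t\eta_t<\bar\eta$. For every monotone verifier, initial policy and controller with $|\alpha_t|\le B$, almost surely either $J_t\to1$ or*
$$\limsup_{t\to\infty}J_t(1-J_t)\ \ge\ v_*:=\frac1{200B^2T}\exp\Big(-\frac{C_mBT}{1-B}\Big).$$
*In particular, if $C_m>0$ and $0<\varepsilon<1$, then $B=(1-\varepsilon)\frac{\log T}{C_mT}$ is safe for all large $T$.*

The proof is in Appendix A.2. The last sentence follows because $v_*>\frac14$ for that $B$. The proof does not require accuracy to rise at each step. It builds one potential that rises for all admissible values of $\alpha$ simultaneously.

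### 4.3 Larger Amplitudes Collapse Accuracy

Let $c>0$ depend on the instance, and let $N\le\infty$ be a horizon. Our negative results hold for schedules with $\eta_0\le c$, with probability at least
$$1-2T\sum_{t<N}e^{-c/\eta_t}.\tag{3}$$
For a small constant step $\eta$, this covers $e^{c/(2\eta)}$ steps. For $\eta_t=\eta/\log(t+3)$, or any faster decay, it covers $N=\infty$ and tends to one as $\eta\to0$.

A class of controllers *collapses accuracy from $1-\varepsilon$ to $j$* if there are a monotone verifier, an initial policy with $J_0\ge1-\varepsilon$, and constants $c,S_*>0$ with the following property. For each controller in the class and each schedule with $\eta_0\le c$, with probability at least (3),
$$J_t\le j\quad\text{for all }t\le N\text{ with }S_t\ge S_*.$$

Put $B_T=\dfrac{\log T}{2T\bar\tau\log(1/\bar\tau)}$. For $\rho>1$, let $j(\rho)\in(0,1)$ solve $j=e^{-\rho(1-j)}$.

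**Theorem 4.3.** *Use the EntroPIC mask and fix $\varepsilon\in(0,1)$.*

*(a) For each $\rho>1$ and all large $T$, the controllers with $\alpha_t\in[-1,-\rho B_T]$ collapse accuracy from $1-\varepsilon$ to $j(\rho)+\varepsilon$.*

*(b) There is $b=b(\tau)\in(0,\frac12)$ such that, for each $B\in(0,b]$ and all large $T$, the controllers with $\alpha_t\in[-1,-B]$ collapse accuracy from $1-\varepsilon$ to $\exp\big(-bBT/\log(1/B)\big)$.*

The proof is in Appendix A.3. The verifier consists of many redundant checks, each of which fails only if all its tokens are wrong. Every token has small influence, so the controller pushes all of them down to $\tau$. Below $\tau$ the mask switches off and the reward pushes them back up, which makes the trap stable.

By Theorem 4.2, the exponent in (b) is optimal up to a factor $O(\log(1/B))$. Part (a) and Theorem 4.2 together give our main conclusion.

**Corollary 4.4.** *For the EntroPIC mask with fixed $\tau$, as $T\to\infty$,*
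$$\frac{2\tau-1}{2\tau\bar\tau\log(\tau/\bar\tau)}-o(1)\ \le\ \frac{T\,B^*(T)}{\log T}\ \le\ \frac1{2\bar\tau\log(1/\bar\tau)}+o(1).$$
*At $\tau=0.95$ the two constants are $3.217\ldots$ and $3.338\ldots$. Their ratio tends to one as $\tau\to1$.*

### 4.4 Changing the Mask

One might smooth the threshold, or reweight rare tokens instead of confident ones. Call a mask *smooth* if $m_\pm$ are continuously differentiable. Call it a *threshold mask* if, for some $\tau\in(\frac12,1)$, each of $m_\pm$ vanishes on $[\bar\tau,\tau]$ and is constant on each of the two remaining intervals.

**Theorem 4.5.** *Fix a smooth mask or a threshold mask. If $\sigma\not\equiv0$, then $B^*(T)=\Theta((\log T)/T)$. If $\sigma\equiv0$, then $B^*(T)=1$, and $F_i\ge0$ for every position, policy and $\alpha\in[-1,1]$.*

The proof is in Appendix A.4. The all-token version of EntroPIC, $m_\pm\equiv1$, has $\sigma\equiv0$. It is safe for every $B<1$, but its mean logit update cannot restore entropy to a confident correct token.

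### 4.5 Closing the Loop

A feedback rule might avoid the harmful values of $\alpha$. When the target exceeds $h(\tau)$, PI control does not.

**Corollary 4.6.** *Use the EntroPIC mask and fix $K_p>0$, $K_i\ge0$, $H\in(h(\tau),\log2)$ and $\varepsilon\in(0,1)$. For all large $T$, the controller (2) collapses accuracy from $1-\varepsilon$ to $e^{-\Omega(T)}$. The same verifier admits policies with entropy at least $H$ and accuracy arbitrarily close to one.*

So the loss is not forced by a trade-off between entropy and accuracy. A second construction covers all targets and all controllers.

**Theorem 4.7.** *Use the EntroPIC mask, fix $H\in(0,\log2)$, and put $\Gamma=H(1-h(\tau)/\log2)$. For all large $T$ there are a monotone verifier, a constant $c>0$, and an initial policy with $\mathcal H_0=H$ and $J_0\ge1-1/T$, such that the following holds. For every controller and every schedule with $\eta_0\le c$, with probability at least (3) for $N=\infty$, all sufficiently large $t$ satisfy*
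$$\mathcal H_t<H-\Gamma/2\qquad\text{or}\qquad J_t\le2e^{-\Gamma^2T/128}.$$

Both results are proved in Appendix A.5. In Theorem 4.7 the entropy starts on nearly irrelevant tokens, which the mask cannot reach. The reward slowly sharpens them, and the controller can replace that entropy only by corrupting the tokens that matter.

## 5 A Worked Instance

### 5.1 Settings

We take $\tau=0.95$, $K_p=1$, $K_i=0.01$, $H=0.4$ and $T=32{,}768$. These are the threshold, gains, target and maximum output length in the reasoning experiment of Yang et al. The verifier is that of Lemma A.3 with $w=4$ and $d=25$. It exists because $101$ is a prime above $dw$ and $2\cdot101^2\le T$. Every token starts with error probability $0.01$. The numbers below are bounds from the lemmas, not simulation results.

### 5.2 Results

In the notation of Lemma A.3, for a common error probability $q$:

| $q$ | $\lambda$ | $\theta$ | $w/(Tq)+dwq^{w-1}$ | Accuracy |
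|---|---|---|---|---|
| 0.01 (start) | 0.008192 | 0.0004 | below 0.013 | above 0.991 |
| 0.05 (trap) | 5.12 | 0.05 | below 0.015 | below 0.008 |

The fourth column is convex in $q$, so $L<0.015/0.95^2<0.017$ on $[0.01,0.05]$. Thus $(1+B)L<2B$ for $B=0.01$. By Lemma A.4, the controllers with $\alpha_t\in[-1,-0.01]$ collapse accuracy from $0.99$ to $0.01$.

Since $h(0.95)<0.2$, the proof of Corollary 4.6 gives the same conclusion for the controller (2). With $\alpha\equiv0$ and small steps, accuracy tends to one by Theorem 4.2.

## 6 Conclusion

For position-wise binary policies and monotone verifiers, EntroPIC admits an accuracy guarantee against arbitrary feedback up to amplitude $\Theta((\log T)/T)$, and no further. Other smooth or threshold masks that can oppose the reward gradient have the same limit. Any general accuracy guarantee that covers these policies must therefore shrink the amplitude with the response length, or exclude verifiers like ours.

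**Limitations:** We treat plain on-policy gradient steps, one prompt, binary tokens and logits shared across prefixes. The counterexamples are worst-case instances and do not show that a particular language model fails. Adam, off-policy clipping and masks based on batch quantiles are not covered. The step-size bounds depend on $T$ and are not optimized, and the effect in Theorem 4.7 may take time exponential in $T$. We do not close the gap between the constants in Corollary 4.4.

## A Proof

### A.1 Proof of Lemma 4.1 and Bounds on the Noise

Drop the index $i$. Given their rewards, the responses have laws $\mu_+=\pi(\cdot\mid r=1)$ and $\mu_-=\pi(\cdot\mid r=0)$. Since $\mathbb E[r\mid y=1]=J+qI$, Bayes' rule gives
$$\mu_+(y=1)=p+(1-J)x,\qquad\mu_-(y=1)=p-Jx .$$
Their difference is $x$, so $x\le1$. Monotonicity gives $x\ge0$.

If $\mu(y=1)=p+e$, then any weight function $W$ satisfies
$$\mathbb E_\mu[W(\pi(y))(y-p)]=pq\,[W(p)-W(q)]+e\,[qW(p)+pW(q)].$$
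Apply this to $\mu_+$ with $W=1+\alpha m_+$ and to $\mu_-$ with $W=1-\alpha m_-$, and subtract. The positive advantages sum to $a(k)$ and the negative ones to $-a(k)$, which gives the formula. The bound on $g$ follows from $|\bar m_\pm|\le1$. ∎

Write $z_i(t+1)-z_i(t)=\gamma_t(F_i+\xi_{i,t})$ and $M_i(t)=\sum_{s<t}\gamma_s\xi_{i,s}$. Token weights lie in $[0,2]$, so $|F_i+\xi_{i,t}|\le4$. Let $\mathcal G_t$ be generated by the history and the rewards of group $t$. Then $\gamma_t$ is $\mathcal G_t$-measurable and $\mathbb E[\xi_{i,t}\mid\mathcal G_t]=0$.

**Lemma A.1.**

*(i) Almost surely $S_t\to\infty$.*

*(ii) For uniformly bounded $\mathcal G_t$-measurable $u_t$, almost surely $\sum_{s<t}u_s\gamma_s\xi_{i,s}=o(S_t)$.*

*(iii) For $\delta>0$, the event*
$$\mathcal E=\big\{|M_i(t)-M_i(s)|\le\delta(1+S_t-S_s)\text{ for all }i\text{ and }s<t\le N\big\}$$
*has probability at least $1-2T\sum_{s<N}e^{-\delta^2/(8\eta_s)}$.*

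*Proof.* (i) If $S_t$ stays bounded, then $z(t)$ converges, so the conditional probability of a group with mixed rewards is bounded below. The conditional means of $\gamma_t$ given the history then have infinite sum. By Lévy's extension of the Borel–Cantelli lemma, this event is null.

(ii) We have $\sum_t\gamma_t^2/(1+S_{t+1})^2\le1$ by telescoping. So the martingale with increments $u_t\gamma_t\xi_{i,t}/(1+S_{t+1})$ is bounded in $L^2$ and converges. Apply Kronecker's lemma.

(iii) Fix $i,s$ and put $\vartheta=\delta/(8\eta_s)$. For $t\ge s$, Hoeffding's lemma gives
$$\mathbb E[e^{\pm\vartheta\gamma_t\xi_{i,t}}\mid\mathcal G_t]\le e^{8\vartheta^2\gamma_t^2}\le e^{\vartheta\delta\gamma_t}.$$
Hence $\exp\big(\vartheta[\pm(M_i(t)-M_i(s))-\delta(S_t-S_s)]\big)$ is a supermartingale starting at one. It ever exceeds $e^{\vartheta\delta}$ with probability at most $e^{-\vartheta\delta}$. Sum over $i$, $s$ and the two signs. ∎

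### A.2 Proof of Theorem 4.2

**Lemma A.2.** *For every $\Lambda>0$, with $\kappa=4e^{\Lambda-1}$,*
$$\sum_i\min\{\chi(p_i),\Lambda\}\,x_i+\kappa v\sum_ix_i^2\ \ge\ \Lambda .$$

*Proof.* Let $\mathcal D_i(f)=\|f-\mathbb E_if\|_2^2$, where $\mathbb E_i$ averages over $y_i$. We use the tensorized two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996):
$$\operatorname{Ent}(f^2):=\mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]\le\sum_i\chi(p_i)\mathcal D_i(f).$$
Jensen's inequality, followed by $a\log(a/b)\ge\Lambda a-e^{\Lambda-1}b$, gives
$$\operatorname{Ent}(f^2)\ge\|f\|_2^2\log\frac{\|f\|_2^2}{\|f\|_1^2}\ge\Lambda\|f\|_2^2-e^{\Lambda-1}\|f\|_1^2 .$$

Order the positions so that those with $\chi(p_i)\le\Lambda$ come first. Put $f_j=\mathbb E[r\mid y_{\le j}]-\mathbb E[r\mid y_{<j}]$. We claim that for every $j$,
$$\sum_i\min\{\chi(p_i),\Lambda\}\mathcal D_i(f_j)\ge\Lambda\|f_j\|_2^2-e^{\Lambda-1}\|f_j\|_1^2 .$$
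If $\chi(p_j)\le\Lambda$, then $f_j$ depends only on positions where the cap is inactive, and the two inequalities above apply. Otherwise the term $i=j$ alone equals $\Lambda\|f_j\|_2^2$, because $\mathbb E_jf_j=0$.

Now sum over $j$. The maps $r\mapsto f_j$ are mutually orthogonal projections that commute with $\mathbb E_i$. Hence $\sum_j\|f_j\|_2^2=v$ and $\sum_j\mathcal D_i(f_j)=\mathcal D_i(r)=p_iq_iI_i=vx_i$. Also $\|f_j\|_1=2p_jq_jI_j=2vx_j$. Dividing by $v$ finishes the proof. ∎

**A Potential for All Controllers.** Let $\Lambda=(C_mBT+2)/(1-B)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(z)=\min\{\chi(p(z)),\Lambda\}$, and put
$$\Phi(z)=\sum_i\phi(z_i)+2\kappa J(z).$$
Since $\chi(p(z))=z\coth(z/2)$, the gradient of $\Phi$ is bounded and Lipschitz, with constants depending only on $T$ and $\Lambda$. Its entries $\phi'(z_i)+2\kappa vx_i$ are nonnegative.

By Lemma 4.1, $F_i\ge(1-B)x_i-b_i$, where $b_i=Bp_iq_i|\sigma(p_i)|$. We have $b_i\le B$ and $\phi'(z_i)b_i\le BC_m$. Lemma A.2 now yields
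$$\begin{aligned}\langle\nabla\Phi,F\rangle&\ge(1-B)\Big[\sum_i\phi'(z_i)x_i+\kappa v\sum_ix_i^2\Big]-C_mBT+\kappa v\sum_i\big[(1-B)x_i^2-2Bx_i\big]\\&\ge2-\frac{\kappa vTB^2}{1-B}.\end{aligned}\tag{4}$$
Since $\kappa/(1-B)\le8e^3e^{C_mBT/(1-B)}$ and $8e^3<200$, this is at least one whenever $v\le v_*$.

Work on the event $\limsup v_t<v_*$. It remains to show that $J_t\to1$ there. Taylor's formula bounds the second-order change of $\Phi$ in step $t$ by $K\gamma_t^2$, for some $K=K(T,\Lambda)$. Take $\bar\eta=1/(2K)$. Then (4) and Lemma A.1 give $\liminf\Phi(z(t))/S_t\ge\frac12$. Since $\phi(z)\le\Lambda z_+$, all large $t$ satisfy
$$\max_iz_i(t)\ge2\beta S_t,\qquad\beta=1/(8\Lambda T).$$

**Accuracy Was High at an Earlier Time.** Fix a large $t$ and a maximizing $i$. Let $s<t$ be the last time with $z_i(s)\le\beta S_t$. From $s+1$ to $t$ the logit gains at least $\beta S_t-4$. By Lemma A.1(ii), the noise over any subinterval of $[0,t]$ is uniformly $o(S_t)$. So $F_i\ge\beta/2$ at some time $u\in(s,t)$, and at that time $q_i\le e^{-\beta S_t}$.

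The inequality $p_iI_i\le J$ gives $x_i\le q_i/(1-J)$. Therefore $F_i\le2x_i+4q_i\le6q_i/(1-J)$. It follows that $1-J_u\le(12/\beta)e^{-\beta S_t}$, so
$$\ell_u\ge\beta S_t-O(1).$$

**Accuracy Cannot Have Fallen Since.** Every coordinate satisfies $F_j\ge-4p_jq_j\ge-4e^{-|z_j|}$. Fix $R>0$. During any stretch of $[0,t]$ spent above $R$, or spent below $-R$, the logit $z_j$ falls by at most $4e^{-R}S_t+o(S_t)$.

Apply this to the initial stretch of $[u,t]$ above $R$ and to its final stretch below $-R$, either of which may be empty. This gives
$$z_j(u)-z_j(t)\le2R+8e^{-R}S_t+o(S_t).$$
As $R$ is arbitrary, $(z_j(u)-z_j(t))_+=o(S_t)$. Finally, $0\le\partial\ell/\partial z_j\le1$, so
$$\ell_t\ge\ell_u-\sum_j(z_j(u)-z_j(t))_+\ge\beta S_t-o(S_t)\to\infty .\qquad∎$$

### A.3 Proof of Theorem 4.3

Let $\psi(\lambda)=\lambda/(1-e^{-\lambda})$. This function increases from $\psi(0^+)=1$ and is at most $1+\lambda$.

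**Lemma A.3 (the verifier).** *Let $w\ge2$ and $d\ge1$ be integers, and suppose $T\ge2P^2$ for a prime $P\ge dw$. There is a monotone verifier, invariant under cyclic shifts, with the following properties.*

*(i) Let all error probabilities equal $q$. Put $\lambda=dTq^w$ and $\theta=dw^2q^{w-1}$, and assume $\theta<1$. Then $1-\lambda\le J\le e^{-(1-\theta)\lambda}$, and the common value $L(q)$ of the $L_i$ satisfies*
$$L(q)\le\frac{w\,\psi(\lambda)}{Tq(1-\theta)^2}\le\frac{w/(Tq)+dwq^{w-1}}{(1-\theta)^2}.$$

*(ii) Fixing some set of at most $T(1+\log(dw))/w$ tokens to $1$ forces $r=1$.*

*Proof.* By Bose (1942), there are $P$ integers in $[0,P^2)$ whose differences over ordered pairs of distinct elements are all distinct. These differences remain distinct modulo $T$. Split $dw$ of the integers into $d$ blocks of size $w$, and call the translates of the blocks in $\mathbb Z_T$ *clauses*. There are $dT$ clauses, each position lies in $dw$ of them, and two clauses share at most one position. A clause *fails* if all its tokens are $0$. Set $r=1$ exactly when no clause fails.

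(i) The union bound gives $J\ge1-\lambda$. Janson's inequality (Alon and Spencer, Theorem 8.1.1) gives $J\le e^{-\lambda+\Delta/2}$, where $\Delta$ sums the joint failure probability over ordered pairs of distinct intersecting clauses. Here $\Delta\le dT\cdot dw^2\cdot q^{2w-1}=\lambda\theta$.

Let $J'$ be the probability that no clause avoiding $i$ fails. The influence $I_i$ is the probability that this increasing event holds and that some clause through $i$ has all its other tokens equal to $0$. The second event is decreasing. Harris's inequality says that such events are negatively correlated, so $I_i\le J'dwq^{w-1}$.

It follows that $J=J'-qI_i\ge(1-\theta)J'$, and hence $I_i/J\le w\lambda/(Tq(1-\theta))$. By concavity, $1-J\ge1-e^{-(1-\theta)\lambda}\ge(1-\theta)(1-e^{-\lambda})$. Dividing gives the bound on $L$.

(ii) We may assume $\log(dw)<w$. Select each position independently with probability $\log(dw)/w$. At most $T/w$ clauses are missed in expectation. Add one position from each missed clause. ∎

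**Lemma A.4 (the trap).** *Take a threshold mask with $\sigma=\sigma_0>0$ on $(\tau,1)$, and a cyclically invariant monotone verifier. Start all error probabilities at $q_0<\bar\tau$. Suppose that $B\in(0,1]$ satisfies*
$$(1+B)L(q)<\sigma_0B\qquad\text{for all }q\in[q_0,\bar\tau].\tag{5}$$
*For every small $\omega>0$ there are $c,S_*>0$ such that the following holds with probability at least (3), whenever $\eta_0\le c$ and $\alpha_t\in[-1,-B]$. For all $t\le N$, every logit is at least $\zeta-3\omega$. If also $S_t\ge S_*$, then $z(t)\in Q:=[\zeta-3\omega,\zeta+3\omega]^T$.*

*Proof.* Let $z^0>\zeta$ be the initial logit and let $R(z)=\max_iz_i-\min_iz_i$. Let $F_i^+$ be the smooth expression that Lemma 4.1 gives for $z_i>\zeta$, extended by the same formula to all $z$.

The function $b\mapsto b/(1+b)$ increases. So (5) gives $F_i^+<0$ on the segment from $\zeta\mathbf 1$ to $z^0\mathbf 1$, for every $\alpha\in[-1,-B]$. Put
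$$U=\{z\in[\zeta,z^0+\omega]^T:R(z)\le\omega\}.$$
By compactness, for small $\omega$ there are $\nu,K>0$, independent of $\alpha$, such that:

- $F_i^+\le-\nu$ on $U\cup Q$.
- $F_i=x_i\ge\nu$ at points of $Q$ with $z_i\le\zeta$. The mask is off there, and cyclic invariance makes every influence positive.
- $|F_i^+-F_j^+|\le KR(z)$ on $U$. Indeed, $F^+$ is Lipschitz there, and its coordinates agree when all logits are equal.

Set $S_*=2(z^0-\zeta+\omega)/\nu$. Choose $\delta\le\nu/2$ with $2\delta(2+S_*)e^{K(S_*+1)}\le\omega$, and let $c=\min\{\omega/4,\delta^2/8\}$. Each step then moves a logit by at most $\omega$. Work on the event $\mathcal E$ of Lemma A.1, at times up to $N$.

**Descent.** Let $t_1$ be the first time that some logit is at most $\zeta$. We show by induction that $z(t)\in U$ and $S_t<S_*$ for all $t<t_1$.

Suppose this holds before some time $t\le t_1$. Then $S_t\le S_*+1$, and $F=F^+$ at all earlier times. Hence
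$$z_i(t)\le z^0+\delta-\nu S_t/2 .$$
Moreover, every $t'\le t$ satisfies
$$R(z(t'))\le2\delta(2+S_*)+K\sum_{s<t'}\gamma_sR(z(s)).$$
The discrete Gronwall inequality gives $R(z(t))\le\omega$. If $t<t_1$, then $z_i(t)>\zeta$, so $S_t<S_*$ and $z(t)\in U$. This completes the induction.

Thus $S_t\ge S_*$ implies $t\ge t_1$. At time $t_1$, the bounds on $R$ and on a single step give $z(t_1)\in[\zeta-\omega,\zeta+\omega]^T$.

**Confinement.** Suppose the first exit from $Q$ after $t_1$ occurs at time $t$, with $z_i(t)>\zeta+3\omega$. Let $s\in[t_1,t)$ be the last time with $z_i(s)\le\zeta+\omega$. Then $z_i(s+1)\le\zeta+2\omega$, and $F_i\le-\nu$ at times $s+1,\dots,t-1$. On $\mathcal E$ this gives $z_i(t)\le\zeta+2\omega+\delta\le\zeta+3\omega$, a contradiction. An exit from below is excluded in the same way, using $F_i\ge\nu$. ∎

For the EntroPIC mask, $\sigma_0=2$. By taking $\omega$ small, we make the accuracy on $Q$ arbitrarily close to its value at $q=\bar\tau$. It remains to choose $w$, $d$ and $q_0$. In both parts $dw=O(\log^2T)$, so the prime in Lemma A.3 exists for large $T$.

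**Part (a).** Since $\psi(\log(1/j(\rho)))=\rho$, we can fix $\lambda_*>0$ with $\psi(\lambda_*)<\rho$ and $e^{-\lambda_*}<j(\rho)+\varepsilon$. Take
$$w=\Big\lceil\frac{\log(T\log T)}{\log(1/\bar\tau)}\Big\rceil,\qquad d=\Big\lceil\frac{\lambda_*}{T\bar\tau^w}\Big\rceil,\qquad q_0=(1-w^{-1/2})\bar\tau .$$
Then $T\bar\tau^w=\Theta(1/\log T)$. So $\lambda\to\lambda_*$ at $q=\bar\tau$, $\lambda\to0$ at $q=q_0$, and $\theta\to0$ uniformly in between. Lemma A.3 gives the required initial and final accuracies. Uniformly on $[q_0,\bar\tau]$, it also gives
$$L(q)\le(1+o(1))\frac{w\,\psi(\lambda_*)}{T\bar\tau}=(2+o(1))\,\psi(\lambda_*)B_T .$$
Hence (5) holds with $B=\rho B_T$.

**Part (b).** Take $d=1$, and let $w$ be the least positive integer with $w\bar\tau^{w-1}\le B/8$. Then $2\le w=O(\log(1/B))$. For small $B$ we get $\theta\le wB/8\le\frac12$ at every $q\le\bar\tau$.

Take $q_0=(\varepsilon/T)^{1/w}$, so that $J_0\ge1-\varepsilon$ and $Tq_0\to\infty$. Lemma A.3 gives $L(q)\le B/2+o(1)$ on $[q_0,\bar\tau]$, which implies (5). Minimality of $w$ gives $\bar\tau^w\ge\bar\tau^2B/(8w)$. So the accuracy at $q=\bar\tau$ is at most $\exp(-\bar\tau^2BT/(16w))$. ∎

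### A.4 Proof of Theorem 4.5

If $\sigma\equiv0$, then $F_i=g_ix_i\ge0$. Given $B<1$, use $\Lambda=1/(1-B)$ in Appendix A.2. All $b_i$ vanish, so $\langle\nabla\Phi,F\rangle\ge1$ everywhere. The rest of that proof shows that $B$ is safe.

If $\sigma\not\equiv0$, Theorem 4.2 gives $B^*=\Omega((\log T)/T)$. For the reverse bound, note that $\sigma(1-p)=-\sigma(p)$, and that negating both the mask and $\alpha$ leaves (1) unchanged. So we may assume that $\sigma$ is positive somewhere in $(\frac12,1)$.

**Threshold Masks.** The verifier from Theorem 4.3(a) has $L(q)=O((\log T)/T)$ on $[q_0,\bar\tau]$. Thus (5) holds for some $B=O((\log T)/T)$, and Lemma A.4 shows that this $B$ is unsafe.

**Smooth Masks: An Equilibrium.** The function $f(p)=(1-p)\sigma(p)$ vanishes at $\frac12$ and is positive somewhere to its right. The mean value theorem gives a point $p_*$ with $f(p_*)>0$ and $f'(p_*)>0$. Put $q_*=1-p_*$.

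Let $w$ be the largest integer with $q_*^w\ge(\log T)/T$. Let $r=1$ exactly when none of $n=\lfloor T/w\rfloor$ disjoint clauses of size $w$ fails. Leftover positions do not affect the others, and we ignore them.

At the point $z^*$ where all $p_i=p_*$, we have $nq_*^w=\Theta(1)$. Hence $1-J=\Theta(1)$ and
$$L=\frac{q_*^{w-1}}{(1-q_*^w)(1-J)}=\Theta\Big(\frac{\log T}T\Big).$$
Write $g_i=1+\alpha k(p_i,J)$, where $|k|\le1$. The constant controller
$$\alpha=-\frac L{\sigma(p_*)+k(p_*,J)L}=-\Theta\Big(\frac{\log T}T\Big)$$
makes $F(z^*)=0$.

**Smooth Masks: Stability.** In the coordinates $u_i=-\log q_i$,
$$F_i=p_ig_i\Psi_i,\qquad\Psi_i=\frac{\partial\ell}{\partial u_i}+\frac{\alpha f(p_i)}{g_i}.$$
We have $e^{-\ell}=\prod_C(1-e^{-\sum_{i\in C}u_i})^{-1}-1$, where $C$ ranges over the clauses. This expands as a positive sum of exponentials of linear forms in $u$. It is therefore log-convex, so $\ell$ is concave in $u$. At $z^*$,
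$$D_u\Psi=\nabla_u^2\ell+\alpha\big(q_*f'(p_*)+O(|\alpha|)\big)\mathrm{Id}+O(\alpha^2L)\,\mathbf 1\mathbf 1^{\!\top},$$
where each $O(\cdot)$ is a scalar. The last term comes from the dependence of $g_i$ on $J$. Its norm is $O(\alpha^2\log T)=o(|\alpha|)$.

So for large $T$, the Jacobian $D_zF(z^*)=p_*^2g\,D_u\Psi$ is symmetric and negative definite. Hence $\langle z-z^*,F(z)\rangle\le0$ on a ball of some radius $\omega$ about $z^*$.

Start at $z^*$ and stop on leaving this ball. The expected squared distance of the stopped process from $z^*$ is at most $16T\sum_t\eta_t^2$. For $\eta_t=\eta/(t+1)$ with $\eta$ small, the exit probability is therefore below one. Accuracy is bounded away from one on the ball, so $|\alpha|$ is unsafe. ∎

### A.5 Proof of Corollary 4.6 and Theorem 4.7

**Corollary 4.6.** Use the instance of Theorem 4.3(b), with $B\le K_p(H-h(\tau))/2$. Take $B$ small enough that its clause size satisfies $(1-\frac{1+\log w}w)\log2>H$. To obtain the accurate policies of high entropy, give large logits to the set in Lemma A.3(ii) and zero logits to all other positions.

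Run the controller $\min\{\alpha_t,-B\}$, with $\alpha_t$ from (2). On the event of Lemma A.4, all logits stay at least $\zeta-3\omega$. For small $\omega$, every entropy error $\mathcal H_t-H$ is then at most $-(H-h(\tau))/2$. So (2) already outputs $\alpha_t\le-B$. Using the same random numbers, the modified and unmodified runs coincide on this event. ∎

**Theorem 4.7: The Instance.** Split the positions into a set $X$ of size $n=\lceil HT/\log2\rceil$ and its complement $Y$. Accept a response if it has no error in $Y$, or if it has exactly one error in $Y$ and none in $X$. This verifier is monotone.

Start with $q_j=T^{-2}$ on $Y$, so that $J_0\ge1-1/T$. The total entropy on $Y$ is $o(1)$. We can therefore choose a common logit $z\ge0$ on $X$ for which $\mathcal H_0=H$.

Let $P_0$ and $P_1$ be the probabilities of zero errors and of exactly one error in $Y$. At every policy,
$$P_1=P_0\sum_{j\in Y}\frac{q_j}{p_j}\ge P_0(1-P_0),\qquad v\le(P_0+P_1)(1-P_0)\le2P_1 .$$
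For $i\in X$ we have $I_i=P_1\prod_{j\in X\setminus\{i\}}p_j$, so $x_i\ge\frac12q_i\prod_{j\in X}p_j$. Suppose all logits in $X$ are at least $-\zeta$, and $z_i\le\zeta$. Then the mask is off at $i$, and whatever $\alpha$ is,
$$F_i=x_i\ge\nu:=\tfrac12\bar\tau^{\,n+1}.$$

**Entropy Leaves $X$.** Choose $\omega\le\zeta/2$ so that logits of at least $\zeta-2\omega$ have entropy at most $h(\tau)+\Gamma/8$. Put $\delta=\min\{\nu/2,\omega\}$ and $c=\min\{\omega/4,\delta^2/8\}$. On $\mathcal E$, we claim that
$$z_i(t)\ge\min\{\nu S_t/2,\ \zeta-\omega\}-\omega\qquad\text{for all }i\in X\text{ and all }t.$$

Argue by induction on $t$, so that all earlier logits in $X$ are at least $-\zeta$. If $z_i$ never exceeded $\zeta$ before $t$, then $z_i(t)\ge\nu S_t-\delta(1+S_t)$. Otherwise let $s<t$ be the last time that it did. Then $z_i(s+1)\ge\zeta-\omega$ and the later drift is at least $\nu$, so $z_i(t)\ge\zeta-\omega-\delta$. This proves the claim.

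Since $S_t\to\infty$, for large $T$ and all large $t$,
$$\sum_{i\in X}h(p_i)\le n\big(h(\tau)+\Gamma/8\big)\le(H-3\Gamma/4)T .$$

**Entropy in $Y$ Destroys Accuracy.** Suppose also that $\mathcal H_t\ge H-\Gamma/2$. Then $\sum_{j\in Y}h(p_j)\ge\Gamma T/4$. The bound $h(p_j)\le2\sqrt{q_j}$ and the Cauchy–Schwarz inequality give $\sum_{j\in Y}q_j\ge\Gamma^2T/64$. If $Z$ counts the errors in $Y$, then
$$J_t\le\Pr(Z\le1)\le2\,\mathbb E\,2^{-Z}=2\prod_{j\in Y}\Big(1-\frac{q_j}2\Big)\le2e^{-\Gamma^2T/128}.\qquad∎$$
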